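# Rotary Positional Encoding Destroys the Convergence Scenario of Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Without positional encoding, continuous-time self-attention has a convergence scenario: under two definiteness conditions on the weights, every token of every input tends to zero. Pham et al. observed experimentally that rotary positional encoding works against this collapse. We prove that it destroys the scenario. Fix any weights in it. For almost every query–key factorization and every sufficiently long context, nonresonant rotary encoding creates an open set of inputs on which all tokens diverge exponentially. It also creates so many equilibria that a random bounded symmetric input is uniformly close to one. For scalar value matrices, exponential divergence occurs exactly when queries and keys are not tied. For tied weights the origin remains locally attracting, but random inputs stay almost motionless up to a depth superpolynomial in the context length.

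## 1 Introduction

A deep stack of self-attention layers can be viewed as a system of interacting tokens, with depth as time [2, 3]. A basic question about this system is whether the tokens collapse. Pham et al. [1], extending [2], identified a class of weights for which all tokens converge to zero, and called it the convergence scenario. Their experiments indicate that models constrained toward this scenario perform worse.

Their main claim about positional encoding is that rotary encoding [4], unlike absolute encoding, pushes the system from convergence toward divergence [1, Remark 4.2]. The evidence is numerical. The one divergence result proved there for rotary encoding assumes a value matrix with positive eigenvalues, so it also holds with no encoding at all. This leaves open whether the rotations themselves can overcome weights that would otherwise collapse every input.

Appendix A discusses related work and the origin of the ideas we use.

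### 1.1 Our Contribution

We keep the weights fixed in the convergence scenario and switch on the rotations. Without rotations, the query and key matrices matter only through their product. With rotations, the factorization decides the outcome.

1. For almost every factorization and all long contexts, *all tokens diverge exponentially on an open set of inputs* (Theorem 3.1). This holds if the rotary frequencies are nonresonant or the value matrix is scalar. When both hold, we determine the exceptional factorizations exactly: they are the tied ones.

2. For almost every factorization, *random inputs lie next to exact equilibria*, whatever the value matrix is (Theorem 3.3). As a result, the convergence scenario fails for every integer rotary base, with no resonance assumption (Corollary 3.4).

3. For tied factorizations, neither phenomenon occurs. Instead, *random inputs of length $L$ are frozen up to depth $L^{c\log\log L}$* (Theorem 3.5). Without encoding they collapse at a depth independent of $L$.

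**Organization.** Section 2 sets up the dynamics. Section 3 states and explains the results, and Section 4 concludes. Appendices B–D contain the proofs.

**Notations.** We write $D=2n$ and identify $\mathbb R^D$ with $\mathbb C^n$. The $a$-th complex coordinate is the $a$-th *rotary plane*, and $M_{aa}$ is the corresponding $2\times2$ block of a matrix $M$. A dot denotes the real inner product. For $\omega\in\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$, the rotation $R_\omega$ multiplies coordinate $a$ by $e^{\mathrm i\omega_a}$. Integrals over tori use normalized Haar measure.

## 2 Background: Continuous-time Attention with Rotary Encoding

### 2.1 Self-Attention Dynamics

As in [1], we study one unmasked head with constant weights $Q,K,V\in\mathbb R^{D\times D}$:

$$
\dot x_l=V^\top\sum_{j=1}^L P_{lj}x_j,\qquad P_{lj}=\frac{\exp(x_l^\top W_{lj}x_j)}{\sum_{i=1}^L\exp(x_l^\top W_{li}x_i)},\qquad l=1,\dots,L. \tag{1}
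$$

The vector field is smooth and grows at most linearly, so solutions are global. Without encoding, $W_{lj}=W:=QK^\top$. With rotary encoding,

$$
W_{lj}=QR^{j-l}K^\top,\qquad R=R_\theta,\qquad \theta_a=b^{-(a-1)/n}, \tag{2}
$$

where the base $b\ge2$ is an integer. Token $l$ then has query $R^lQ^\top x_l$ and key $R^lK^\top x_l$, while its value is not rotated. Unless stated otherwise, we use (2).

### 2.2 The Convergence Scenario and Its Factorizations

The pair $(W,V)$ is in the *convergence scenario* if $V$ is invertible, $W$ and $A=W(V^\top)^{-1}$ are symmetric, $W\succ0$ and $A\prec0$. In that case, without encoding, $x_l(t)\to0$ for every $L$ and every input [1, Theorem 3.4].

The matrix $V^\top=A^{-1}W$ then has an eigenbasis

$$V^\top v_i=-\lambda_iv_i,\qquad \lambda_1\ge\dots\ge\lambda_D>0.$$

Writing $x=\sum_i x^iv_i$, equation (1) gives, for any encoding,

$$
\max_l|x_l^i(t)|\le e^{\lambda_it}\max_l|x_l^i(0)|. \tag{3}
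$$

Every invertible $Q$ gives a *factorization* of $W$, with $K^\top=Q^{-1}W$. The matrix

$$M=K^\top Q^{-\top}=Q^{-1}WQ^{-\top}$$

sends an unrotated query to its key. As $Q$ varies, $M$ ranges over all positive definite matrices. We call the factorization *tied* if $M$ acts as a scalar on each rotary plane. The case $Q=K$ is an example. For Lebesgue-almost every $Q$, no block $M_{aa}$ is scalar.

### 2.3 Rotary Frequencies

A nonempty set $S$ of planes, with span $E_S$, is *nonresonant* if $\pi$ and the $\theta_a$, $a\in S$, are linearly independent over $\mathbb Q$. By Weyl's theorem, the phases $(l\theta_a)_{a\in S}$, $l=1,2,\dots$, are then equidistributed in $\mathbb T^{|S|}$.

A single plane is always nonresonant. We say that *the frequencies are nonresonant* if the set of all planes is. Since $\pi$ is transcendental, this holds exactly when $X^n-b$ is irreducible over $\mathbb Q$. Examples are the base $500000$ of [9] in every even dimension, and the base $10000$ when $n$ is odd. For base $10000$ and any $n$, the first $n/\gcd(n,4)$ planes form a nonresonant set.

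## 3 Dynamical Properties of Tokens under Rotary Encoding

### 3.1 Divergence inside the Convergence Scenario

**Theorem 3.1 (Divergence).** *Let $(W,V)$ be in the convergence scenario. Assume that the frequencies are nonresonant or that $V$ is a multiple of the identity. For almost every $Q$ there are $c>0$ and $L_0$ with the following property. For every $L\ge L_0$, there is a nonempty open set $U_L\subset(\mathbb R^D)^L$ such that every solution starting in $U_L$ satisfies*

$$
\min_l\|x_l(t)\|\ge ce^{\lambda_Dt},\qquad \frac1L\sum_{l=1}^L\|x_l(t)\|\ge ce^{\lambda_1t}\qquad\text{for all }t\ge0 .
$$

*If both assumptions hold, this conclusion holds if and only if the factorization is not tied.*

By (3), no solution grows faster than $e^{\lambda_1t}$. The eigenvalue that gave the fastest decay therefore gives the exact growth rate.

Intuitively, a token that attends to its own negative grows. Rotary encoding makes this possible because some positional offsets have $R^{j-l}\approx-I$. At such offsets, tokens with opposite values have almost equal keys. Any mismatch between query and key lets a token prefer such a partner to itself.

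The difficulty is that every position carries a token, and the remaining tokens could grow and break the pattern. We use the transverse coordinates of the growing tokens to steer all the others into a narrow cone, where they diverge without interfering. The proof is in Appendix B.

**Remark 3.2 (Robustness).** The set $U_L$ is bounded token by token, uniformly in $L$, and contains a product of balls whose radius does not depend on $L$. The conclusion survives small perturbations of all the matrices $W_{lj}$, again uniformly in $L$. It therefore also covers the model of [1, Section 4.2], which adds a non-rotary term to (2), when that term is small.

### 3.2 Equilibria near Random Inputs

In the convergence scenario without encoding, the origin is the only equilibrium. The next theorem shows how completely this changes. It requires no definiteness.

**Theorem 3.3 (Equilibria).** *Let $Q$ be invertible and $M=K^\top Q^{-\top}$. Let $S$ be nonresonant, and assume that no block $M_{aa}$ with $a\in S$ is a multiple of a rotation. Let $x_1,x_2,\dots$ be independent and identically distributed in $Q^{-\top}E_S$, with a bounded law invariant under $x\mapsto-x$.*

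*Almost surely, for every $\varepsilon>0$ and all sufficiently large $L$, there are nonzero tokens $x_1^*,\dots,x_L^*$ such that*

$$
\|x_l^*-x_l\|<\varepsilon\quad\text{and}\quad\sum_{j=1}^LP_{lj}(x^*)\,x_j^*=0\qquad\text{for every }l\le L .
$$

*In particular, $x^*$ is an equilibrium of (1) for every $V$.*

For nonresonant frequencies, $S$ can contain all planes, so the theorem applies to every bounded symmetric law on $\mathbb R^D$.

The proof rounds the queries to finitely many values, which reduces the $LD$ equilibrium equations to a fixed number. A small position-dependent bias in the rounding then gives the reduced system a nondegenerate zero. Details are in Appendix C.

**Corollary 3.4 (Every base).** *Let $(W,V)$ be in the convergence scenario and let $b\ge2$ be any integer. For almost every $Q$, every $\varepsilon,C>0$ and all sufficiently large $L$, system (1) has more than $C^L$ equilibria with $0<\|x_l\|<\varepsilon$ for all $l$.*

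*Proof.* Apply Theorem 3.3 with $S=\{1\}$ and tokens uniform on a disc of radius $\varepsilon/2$ in $Q^{-\top}E_S$. With probability tending to one, the input is within $\delta<\varepsilon/2$ of an equilibrium, token by token. A given equilibrium is that close with probability at most $(2\delta/\varepsilon)^{2L}$. Take $\delta$ small. ∎

### 3.3 Tied Queries and Keys

**Theorem 3.5 (Tied weights).** *Let $(W,V)$ be in the convergence scenario, with a tied factorization and any integer base.*

*(a) For every $L$, the origin is the only equilibrium and is locally asymptotically stable. Every solution satisfies $\max_l\|x_l(t)\|=O(\sqrt t)$ as $t\to\infty$.*

*(b) Let the initial tokens be independent and uniform on $\{x:x^\top Wx\le r_0^2\}$. There is $c>0$ such that, with probability tending to one as $L\to\infty$,*

$$
\max_l\|x_l(t)-x_l(0)\|\le L^{-1/3}\qquad\text{for all }0\le t\le L^{c\log\log L}.
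$$

Without encoding, the same inputs satisfy $\frac1L\sum_l\|x_l(t)\|^2\le C/(1+t)$, with $C$ independent of $L$ (Remark D.1).

Intuitively, attention with tied weights is driven by the correlations between values and polynomials in the keys. For random inputs these correlations start small, and tiny displacements cancel those of low degree. The correlations that remain have factorially small weights in the exponential kernel. The proof is in Appendix D.

## 4 Conclusion

Rotary encoding changes the convergence scenario through the rotations alone. Generic factorizations acquire many equilibria and, under the assumptions of Theorem 3.1, robust exponential divergence. Tied factorizations keep local convergence, but it is postponed for random inputs.

These are long-context results for the simplified model of [1]. We do not estimate $L_0$, and the construction needs contexts that grow rapidly with $D$. Three questions remain open:

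- Does a typical input diverge for untied weights?
- Does every input eventually converge for tied weights?
- Does Theorem 3.1 hold when the frequencies are resonant and $V$ is not scalar? In that case Corollary 3.4 still rules out global convergence.

## Appendix A. Related Works

**Collapse without Encoding.** Convergence to zero was proved in [2] for $W=I$, $V=-I$, and in [1] for the whole scenario. For Gaussian token distributions with those special weights, [8] gives an explicit covariance that decays like $1/t$. Rescaling by the value flow and applying a maximum principle, as we do in Appendix B, comes from [2]. Tokens that lead the others appear in [2, 7].

**Rotary Encoding.** The closest work besides [1] is Ye's study [5] of rotary attention on the sphere with $Q=K=V=I$. It finds twisted configurations, in which all rotated tokens coincide. For nontrivial rotations these are equilibria only when $L\theta\in2\pi\mathbb Z$, and otherwise they drift at speed $O(1/L)$. Our equilibria can be seen as mixtures of twisted configurations, made exactly stationary by the mismatch between queries and keys. Divergence cannot occur on the sphere and is not treated in [5].

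Barbero et al. [6] showed that a single rotary head can place its largest score at any chosen offset. We need a pattern of this kind that reproduces itself under the flow, for given weights.

**Tools.** The steering in Appendix B follows the idea of sliding-mode control [10]. Lemma C.1 is an elementary analogue of Borel's theorem on sums of exponentials. The time-weighted energy in Appendix D.2 is a standard device for convex gradient flows.

## Appendix B. Divergence inside the Convergence Scenario

Fix a nonresonant set $S$ of $m$ planes and identify $E_S$ with $\mathbb C^m$. Phases now belong to $\mathbb T^m$, and $\arg$ is taken coordinatewise. Put $q_i=Q^\top v_i$, and let $k$ be the orthogonal projection of $K^\top v_1$ onto $E_S$. We assume:

- **(H1)** $q_1,\dots,q_{m+1}\in E_S$, and the vectors $q_1,q_{m+1},k\in\mathbb C^m$ have no zero coordinate.
- **(H2)** $\psi=\arg q_1-\arg k$ has infinite order in $\mathbb T^m$.
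- **(H3)** The $m\times m$ matrix $J_{ai}=\operatorname{Im}(q_{i,a}/q_{m+1,a})$ is invertible.

### B.1 A Finite Attention Pattern

Let $\mathcal Z\subset\mathbb T^m$ be finite and $p\in\mathbb C^m$. The *score* of $\zeta\in\mathcal Z$ for the query $p$ is $p\cdot R_\zeta k$. A *winner* is an element of maximal score.

**Lemma B.1.** *There are a finite set $\mathcal Z$, labels $\beta:\mathcal Z\to\{\pm1\}^{m+1}$, a number $\delta>0$, and a compact set $\mathcal C\subset\mathbb T^m\times\mathbb R^m$ projecting onto $\mathbb T^m$, such that:*

*(a) For $\zeta\in\mathcal Z$, every winner $\zeta'$ for $R_\zeta q_1$ has $\beta(\zeta')=-\beta(\zeta)$.*

*(b) For $(\omega,\alpha)\in\mathcal C$ and $\|y\|_\infty\le\delta$, every winner $\zeta'$ for*

$$R_\omega\Big(q_{m+1}+\sum_{i\le m}(\alpha_i+y_i)q_i\Big)$$

*has $\beta_{m+1}(\zeta')=-1$. It also has $\beta_i(\zeta')=\operatorname{sign}y_i$ whenever $|y_i|=\delta$.*

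*In both cases the winning score is positive.*

*Proof.* By (H2), the limit points of $N\psi$ as $N\to\infty$ form an infinite closed subgroup of $\mathbb T^m$. This subgroup contains a circle, and hence an element $h$ of order two. Below, $N\to\infty$ along a sequence with $N\psi\to h$.

Let $G=\operatorname{diag}(|q_{m+1,a}k_a|)$ and $d(\vartheta,\tau)^2=\sum_aG_{aa}|\vartheta_a-\tau_a|^2$, where $|\cdot|$ is distance on the circle. For $\sigma\in\{\pm1\}^m$, put

$$\vartheta_\sigma=\epsilon\,G^{-1}J^{-\top}\sigma .$$

Give $\vartheta_\sigma$ the label $(\sigma,-1)$, and give $\vartheta_\sigma+h$ the opposite label. Let $\mathcal O$ be the set of all these points.

Choose $\rho>0$ small, and then $\epsilon>0$ much smaller. The points of $\mathcal O$ are distinct. For $\|w\|_\infty\le\rho$, every nearest point of $\mathcal O$ to $Jw$ is one of the $\vartheta_\sigma$, and

$$d(\vartheta_\sigma,Jw)^2=(Jw)^\top GJw-2\epsilon\,w\cdot\sigma+O(\epsilon^2).$$

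If $|w_i|=\rho$, every nearest point therefore has $\sigma_i=\operatorname{sign}w_i$. By compactness, these comparisons hold with a uniform margin.

Set $\mathcal Z=\{\zeta:N\zeta\in\mathcal O\}$, and give $\zeta$ the label of $N\zeta$. For a query $p$ with no zero coordinate, let $\tau=N(\arg p-\arg k)$. For $\vartheta\in\mathcal O$,

$$
\begin{aligned}
\max_{N\zeta=\vartheta}p\cdot R_\zeta k
&=\sum_a|p_ak_a|\cos\frac{|\vartheta_a-\tau_a|}{N}\\
&=\sum_a|p_ak_a|\Big(1-\frac{|\vartheta_a-\tau_a|^2}{2N^2}+O(N^{-4})\Big).
\end{aligned}\tag{4}
$$

This is positive for $N\ge3$.

In (a), $\tau=N\zeta+N\psi$ is within $o(1)$ of the point $N\zeta+h\in\mathcal O$. By (4), for large $N$ the winners lie over that point, whose label is $-\beta(\zeta)$.

For (b), let $\Theta(\alpha)=\arg(q_{m+1}+\sum_{i\le m}\alpha_iq_i)$. Its derivative at zero is $J$. By the inverse function theorem, there is a constant $C$ such that for all large $N$ the compact set

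$$\mathcal C=\{(\omega,\alpha):\|\alpha\|\le C/N,\quad N(\omega+\Theta(\alpha)-\arg k)=0\text{ in }\mathbb T^m\}$$

projects onto $\mathbb T^m$. Take $\delta=\rho/N$. Uniformly over the queries in (b),

$$\tau=J(Ny)+O(1/N),\qquad |p_ak_a|=G_{aa}+O(1/N).$$

Now (4) and the uniform margin, with $w=Ny$, give (b) for large $N$. ∎

### B.2 Persistence under the Flow

**Proposition B.2.** *Under (H1)–(H3), the conclusions of Theorem 3.1 and Remark 3.2 hold.*

*Proof.* Fix the objects of Lemma B.1. We choose $\eta>0$ small and then $r$ large. Constants in $O(\cdot)$ do not depend on $\eta$, $r$, $L$ or $t$. We allow any matrices with $\|W_{lj}-QR^{j-l}K^\top\|\le\eta$.

*Step 1: the inputs.* Both $R_\zeta$ and $-R_\zeta$ belong to the rotation torus. By equidistribution, there is $\kappa=\kappa(\eta)>0$ such that for all large $L$ we can choose disjoint sets $I_\zeta\subset\{1,\dots,L\}$, $\zeta\in\mathcal Z$, with $|I_\zeta|\ge\kappa L$ and

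$$\|\beta_1(\zeta)R^l-R_\zeta\|\le\eta\ \text{ on }E_S\qquad(l\in I_\zeta).$$

Call these positions *leaders* and all others *followers*. For each follower $l$, fix $\alpha_l$ with $(l\theta,\alpha_l)\in\mathcal C$. Define

$$\Delta_1=re^{\lambda_1t},\qquad \Delta_i=\eta re^{\lambda_it}\ \ (2\le i\le m),\qquad \Delta_{m+1}=\eta^2re^{\lambda_{m+1}t}.$$

Thus $\Delta_i\le\eta\Delta_1$ for $i\ge2$, and $\Delta_{m+1}\le\eta\Delta_i$ for $i\le m$. Consider the following conditions.

- **(L)** For $l\in I_\zeta$ and $i\le m+1$, the error $e_l^i=x_l^i/\Delta_i-\beta_i(\zeta)$ satisfies $|e_l^i|<\eta$.
- **(F)** For each follower, $h_l=x_l^{m+1}/\Delta_{m+1}$ lies in $(\frac12,2)$, and $y_{l,i}=x_l^i/x_l^{m+1}-\alpha_{l,i}$ satisfies $|y_{l,i}|<\delta$ for $i\le m$.
- **(T)** For all $l$ and all $i>m+1$, $|x_l^i|<\eta\Delta_{m+1}$.

Let $U_L$ be the set of inputs satisfying these conditions at $t=0$, with $\eta/2$ in place of $\eta$ in (L). It is open and has the size stated in Remark 3.2.

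Condition (T) persists by (3). Suppose that (L) or (F) first fails at time $t_*$. Their non-strict versions hold on $[0,t_*]$, and there every token satisfies $x_j^i=O(\Delta_i)$ for $i\le m+1$.

*Step 2: the attention weights.* A leader $j\in I_\zeta$ satisfies $x_j=\Delta_1(\beta_1(\zeta)v_1+O(\eta))$. Its query is $\Delta_1(R_\zeta q_1+O(\eta))$, and the projection of its key onto $E_S$ is $\Delta_1(R_\zeta k+O(\eta))$.

A follower $l$ has query $x_l^{m+1}(p_l+O(\eta))$, where $p_l$ is the query in Lemma B.1(b) for $(l\theta,\alpha_l,y_l)$. Its key is $O(\eta\Delta_1)$.

For a leader $l\in I_\zeta$, write $p_l=R_\zeta q_1$ and $n_l=\Delta_1$. For a follower, write $n_l=x_l^{m+1}$. Since $p_l\in E_S$,

$$
\frac{x_l^\top W_{lj}x_j}{n_l\Delta_1}=
\begin{cases}p_l\cdot R_{\zeta'}k+O(\eta),&j\in I_{\zeta'},\\ O(\eta),&j\text{ a follower}.\end{cases}
$$

Take any of the assertions about winners in Lemma B.1 that applies to $p_l$. By compactness, the winning score exceeds both zero and the score of every $\zeta'$ violating that assertion by a fixed amount $g>0$.

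There are at least $\kappa L$ leaders of each type, and $n_l\ge\Delta_{m+1}/2$. So for small $\eta$, token $l$ gives all its attention to leaders satisfying the assertion, except for a mass of at most

$$\mathcal E(t)=\kappa^{-1}\exp(-g\Delta_1\Delta_{m+1}/4).$$

Choose $r$ so large that $\sup_t\mathcal E\le\eta$ and $\int_0^\infty\mathcal E\,dt\le\eta^2$.

*Step 3: leaders.* Let $\widetilde P_{lj}$ be the attention of leader $l$, conditioned on leaders with the opposite label. The labels cancel in the equation for $e_l^i$, leaving

$$\dot e_l^i=-\lambda_i\Big(e_l^i+\sum_j\widetilde P_{lj}e_j^i\Big)+O(\mathcal E).$$

At an index maximizing $|e_l^i|$, the first term does not increase $|e_l^i|$. Hence the upper right derivative of $\max_l|e_l^i|$ is at most $O(\mathcal E)$. This gives $\max_l|e_l^i|\le\eta/2+O(\eta^2)<\eta$, so (L) holds at $t_*$.

*Step 4: followers.* A follower attends almost entirely to leaders with $\beta_{m+1}=-1$. Therefore

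$$\dot h_l=\lambda_{m+1}(1-h_l+O(\eta)),$$

and $h_l$ cannot reach $\frac12$ or $2$.

If $y_{l,i}=\pm\delta$, the follower also attends almost entirely to leaders with $\beta_i=\pm1$. Then

$$\dot x_l^i=\mp\lambda_i\Delta_i(1+O(\eta)),\qquad \dot x_l^{m+1}=O(\Delta_{m+1})=O(\eta\Delta_i).$$

So $\dot y_{l,i}$ is strictly negative at $\delta$ and strictly positive at $-\delta$, and neither value can be reached from inside. Thus (F) holds at $t_*$, a contradiction.

The three conditions hold for all time. Every token has $|x_l^{m+1}|\ge\Delta_{m+1}/2$, and at least $\kappa L$ tokens have $|x_l^1|\ge\Delta_1/2$. ∎

### B.3 Proof of Theorem 3.1

*Nonresonant frequencies.* Let $S$ contain all planes, so that $k=Q^{-1}Wv_1$. Hypotheses (H1)–(H3) hold if the following rational functions of $Q$ are nonzero:

- the coordinates of $q_1$, $q_{n+1}$ and $k$;
- the determinant of $J$;
- the countably many functions $\operatorname{Im}(e^{-\mathrm i\phi}q_{1,1}\overline{k_1})$, with $\phi\in\pi\mathbb Q$.

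None vanishes identically. Indeed, $(q_i)$ can be any basis, and $(q_1,k)$ can be any pair with $q_1\cdot k=v_1^\top Wv_1>0$. For the latter, let $Q$ send $k$ to $Wv_1$ and map $q_1^\perp$ onto $v_1^\perp$. So the hypotheses hold for almost every $Q$.

*Scalar $V$.* Every basis is now an eigenbasis, so the basis $(q_i)$ is at our disposal. For almost every $Q$, the block $M_{11}$ is not scalar. The angle between $q$ and $M_{11}q$ is then a continuous nonconstant function on the unit circle of the first plane. Choose $q_1$ for which it is an irrational multiple of $\pi$, and take $S=\{1\}$ and $q_2=\mathrm iq_1$. Then (H1)–(H3) hold.

*Both assumptions.* Let $S$ contain all planes, and put $c_a(q)=q_a\overline{(Mq)_a}$. Since $M$ is symmetric, $\operatorname{Im}c_a\equiv0$ means that $M$ commutes with the rotations of plane $a$. If the factorization is not tied, then $\operatorname{Im}c_a\not\equiv0$ for some $a$.

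On the other hand, $c_a>0$ at an eigenvector of $M_{aa}$. Hence no quadratic form $\operatorname{Im}(e^{-\mathrm i\phi}c_a)$ vanishes identically. A generic choice of $q_1$ gives (H2), and a generic basis also satisfies (H1) and (H3).

If the factorization is tied, Theorem 3.5(a) excludes exponential growth. ∎

## Appendix C. Equilibria near Random Inputs

**Lemma C.1.** *Let $f_i$ and $g_i$, $1\le i\le N$, be real trigonometric polynomials on a torus, with $f_i-f_j$ nonconstant for $i\ne j$. If $\sum_ig_ie^{f_i}\equiv0$, then every $g_i$ is zero.*

*Proof.* Take a counterexample with $N$ minimal. Then $N\ge2$ and all $g_i\ne0$, and we may assume $f_1=0$. Choose $\partial=\partial/\partial\omega_a$ with $\partial f_2\ne0$. Applying the operator $u\mapsto g_1\partial u-u\,\partial g_1$ gives

$$\sum_{i\ge2}(g_1\partial g_i-g_i\partial g_1+g_1g_i\partial f_i)\,e^{f_i}=0 .$$

By minimality, the coefficient with $i=2$ vanishes. But degrees in $\omega_a$ add under multiplication, and $\partial f_2$ has degree at least one. So $g_1g_2\partial f_2$ has larger degree than the other two terms, a contradiction. ∎

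*Proof of Theorem 3.3.* It suffices to treat a fixed $\varepsilon$. Work with $y_l=Q^\top x_l\in E_S=\mathbb C^m$, rescaling $\varepsilon$ accordingly. Replace $M$ by its compression to $E_S$, and put $M_\omega=R_\omega MR_\omega^{-1}$.

*Step 1: rounding the queries.* Cover a closed ball centered at zero and containing the $y_l$ by finitely many open balls $B_i$ of diameter less than $\varepsilon$. Take a continuous partition of unity $\chi_i$ subordinate to this cover, and set

$$\rho_i(\omega)=\mathbb E\,\chi_i(R_\omega y_1).$$

Discard the indices with $\rho_i\equiv0$, which almost surely never occur below. Each $\rho_i$ is continuous. By symmetry of the law, it is invariant under the shift $\omega\mapsto\omega+(\pi,\dots,\pi)$.

Let $\varphi_i:\mathbb T^m\to[-1,1]$ be continuous functions, to be chosen. Independently for each position $l$, draw a label $\gamma(l)=(i,\sigma)$, $\sigma=\pm1$, with conditional probability

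$$\chi_i(R^ly_l)\,\frac{1+\sigma\varphi_i(l\theta)}2 .$$

For points $p_{(i,\sigma)}\in B_i$, define $y_l^*=R^{-l}p_{\gamma(l)}$. Then $\|y_l^*-y_l\|<\varepsilon$.

Tokens with the same label have the same query. So all attention outputs vanish provided that, for every label $\gamma$,

$$F^L_\gamma(p):=\frac1L\sum_{j=1}^L\Gamma(j\theta;p_\gamma,p_{\gamma(j)})=0,\qquad \Gamma(\omega;z,z')=e^{z^\top M_\omega z'}R_\omega^{-1}z' .$$

The number of equations equals the number of unknowns and does not depend on $L$.

*Step 2: the limit system.* The summands are independent, bounded and equicontinuous in $p$. By the strong law of large numbers and equidistribution, $F^L$ converges almost surely and locally uniformly to

$$
F_\gamma(p)=\sum_{\gamma'=(i,\sigma)}\int\rho_i\,\frac{1+\sigma\varphi_i}{2}\,\Gamma(\omega;p_\gamma,p_{\gamma'})\,d\omega .
$$

The shift by $(\pi,\dots,\pi)$ preserves $\rho_i$ and changes the sign of $\Gamma$. The terms without $\varphi_i$ therefore vanish identically in $p$:

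$$
F_\gamma(p)=\frac12\sum_{\gamma'=(i,\sigma)}\sigma\int\rho_i\varphi_i\,\Gamma(\omega;p_\gamma,p_{\gamma'})\,d\omega. \tag{5}
$$

This is linear in the $\varphi_i$. We may ignore the bound $|\varphi_i|\le1$ and rescale at the end.

*Step 3: choosing the bias.* For $z,z'\in\mathbb C$, write

$$z^\top M_{aa}z'=\operatorname{Re}(\kappa_a\bar zz')+\operatorname{Re}(\mu_azz').$$

The hypothesis says that $\mu_a\ne0$. For $z,z'\in\mathbb C^m$, the Fourier coefficient of $z^\top M_\omega z'$ at $e^{-2\mathrm i\omega_a}$ is $\frac12\mu_az_az'_a$.

Choose generic points $p^0_{(i,\sigma)}\in B_i$, and put $f_{\gamma\gamma'}=(p^0_\gamma)^\top M_\omega p^0_{\gamma'}$. All coordinates of these points are nonzero. By the coefficient formula, each $f_{\gamma\gamma}$ differs from every $f_{\gamma'\gamma''}$ with $(\gamma',\gamma'')\ne(\gamma,\gamma)$ by a nonconstant function.

Let $\mathcal T$ be the space of real trigonometric polynomials of total degree at most three. Let $\mathcal V_i$ be the sum of the spaces $e^{f_{\gamma\gamma'}}\mathcal T$, over all $\gamma$ and both $\gamma'=(i,\pm1)$. Define

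$$\ell(g)=2\sum_a\int g(\omega)\cos3\omega_a\,d\omega .$$

By Lemma C.1, there is a linear functional $\Lambda_i$ on $\mathcal V_i$ such that, for $g\in\mathcal T$ and $\gamma'=(i,\sigma)$,

$$
\Lambda_i(e^{f_{\gamma\gamma'}}g)=\begin{cases}\sigma\,\ell(g),&\gamma=\gamma',\\0,&\gamma\ne\gamma'.\end{cases}
$$

The functions in $\mathcal V_i$ are analytic, and $\rho_i$ is positive on a nonempty open set. Hence $\frac12\int\rho_ifg\,d\omega$ is an inner product on $\mathcal V_i$. Let $\varphi_i\in\mathcal V_i$ represent $\Lambda_i$ in this inner product.

*Step 4: a nondegenerate zero.* At $p^0$, each real component of $\Gamma(\omega;p_\gamma,p_{\gamma'})$, and of its first derivatives in $p$, lies in $e^{f_{\gamma\gamma'}}\mathcal T$. So only $\gamma'=\gamma$ contributes to (5) and to its derivative. Writing $z=p^0_\gamma$, we get

$$F_\gamma(p^0)=\ell(R_\omega^{-1}z)=0,$$

$$DF_\gamma(p^0)h=\ell\Big(R_\omega^{-1}h_\gamma+(h_\gamma^\top M_\omega z+z^\top M_\omega h_\gamma)R_\omega^{-1}z\Big)=\big(\mu_az_a^2\,h_{\gamma,a}\big)_{a}.$$

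For the last equality, the only harmonic in coordinate $a$ that $\ell$ detects is $e^{-3\mathrm i\omega_a}$. Thus $DF(p^0)$ is invertible, and $F$ has Brouwer degree $\pm1$ on every small ball around $p^0$.

Almost surely, for all large $L$, the map $F^L$ has the same degree on such a ball, and so has a zero in it. This zero gives the required tokens. Their existence does not depend on the auxiliary labels, so by Fubini's theorem the conclusion holds for almost every input sequence. ∎

## Appendix D. Tied Queries and Keys

Let $T=M^{1/2}Q^\top$, so that $T^\top T=W$. Since $M$ commutes with $R$, replacing $x_l$ by $Tx_l$ turns (1) into

$$
\dot x_l=-\frac{Bu(z_l)}{Z(z_l)},\qquad z_l=R^lx_l, \tag{6}
$$

where $B=-TA^{-1}T^\top$ is symmetric positive definite and

$$u(w)=\frac1L\sum_je^{w\cdot z_j}x_j,\qquad Z(w)=\frac1L\sum_je^{w\cdot z_j}.$$

The ellipsoid in Theorem 3.5(b) becomes the ball of radius $r_0$.

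### D.1 Proof of Theorem 3.5(a)

Let $\mathcal F$ be the Hilbert space of $\mathbb R^D$-valued functions with reproducing kernel $e^{w\cdot z}$. It contains all polynomials. For $g\in\mathcal F$,

$$\langle u,g\rangle_{\mathcal F}=\frac1L\sum_lx_l\cdot g(z_l),\qquad \|u(w)\|\le\|u\|_{\mathcal F}\,e^{\|w\|^2/2}.$$

The second bound also holds for the holomorphic extension to $w\in\mathbb C^D$. Constants in this subsection may depend on $L$.

*Equilibria.* At an equilibrium, $u(z_l)=0$ for all $l$, so $\|u\|_{\mathcal F}=0$. Distinct exponentials are linearly independent. Hence $\sum_{j:z_j=z}R^{-j}z=0$ for each value $z$ taken by the $z_j$.

By Lindemann's theorem, $e^{\mathrm i\theta_a}$ is transcendental, because $\theta_a$ is a nonzero algebraic number. The matrix $\sum_{j:z_j=z}R^{-j}$ is therefore invertible, and $z=0$. So $u\equiv0$ only at the origin.

*Local stability.* Let $\varrho=\max_l\|x_l\|$ be small. The function $g=(Z^{-1}-1)Bu$ is holomorphic near the closed unit polydisc of $\mathbb C^D$, and is bounded there by $C\varrho\|u\|_{\mathcal F}$.

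Interpolate $g$ in each variable at the corresponding coordinates of $z_1,\dots,z_L$, counted with multiplicity. This gives a polynomial $\tilde g$, of degree less than $L$ in each variable, that agrees with $g$ at every $z_l$. Cauchy's formula for divided differences bounds its coefficients by $C\varrho\|u\|_{\mathcal F}$. Consequently,

$$\frac{d}{dt}\frac1{2L}\sum_l\|x_l\|^2=-\langle u,Bu\rangle_{\mathcal F}-\langle u,\tilde g\rangle_{\mathcal F}\le-(c-C\varrho)\|u\|_{\mathcal F}^2 .$$

This is a strict Lyapunov function near the origin.

*Growth.* Put $E=L^{-2}\sum_{l,j}e^{z_l\cdot z_j}$ and $d_l=\sum_jP_{lj}(z_j-z_l)$. Differentiation gives

$$\dot E=-2\langle u,Bu\rangle_{\mathcal F}-\frac2L\sum_ld_l\cdot R^lBu(z_l).$$

Since $P_{lj}\le e^{z_l\cdot z_j-\|z_l\|^2}$,

$$e^{\|z_l\|^2/2}\|d_l\|\le\sum_je^{\|z_j\|^2/2}\,e^{-\|z_j-z_l\|^2/2}\|z_j-z_l\|\le C\sqrt E .$$

Thus $\dot E\le-c\|u\|_{\mathcal F}^2+C\sqrt E\,\|u\|_{\mathcal F}\le C'E$. It follows that $\|x_l(t)\|^2\le\log(L^2E(t))=O(1+t)$. ∎

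### D.2 Proof of Theorem 3.5(b)

Constants now depend only on $B$, $\theta$ and $r_0$. A superscript $0$ denotes initial data. The $z_j^0$ are independent, with the uniform law $\nu$ on the ball of radius $r_0$. Set

$$r=2(r_0+1),\qquad \epsilon=L^{-0.45},\qquad \delta=L^{-0.35},\qquad \Lambda=L^{0.01}.$$

For $g:\mathbb C^n\to\mathbb C^n$ with components $g_a(w)=\sum_{\alpha,\beta}g_{a\alpha\beta}w^\alpha\bar w^\beta$, define

$$\|g\|_*=\sum_{a,\alpha,\beta}|g_{a\alpha\beta}|\,r^{|\alpha|+|\beta|},\qquad (\mathcal Ng)_a=g_a+\bar w_a\,\partial_{\bar w_a}g_a .$$

Up to a constant, $\|g\|_*$ bounds the $C^2$ norm on the ball of radius $r/2$. The operator $\mathcal N$ multiplies $g_{a\alpha\beta}$ by $1+\beta_a$, so $\|\mathcal N^{-1}g\|_*\le\|g\|_*$.

We also use $\bar Z(w)=\int e^{w\cdot z}\,d\nu(z)$ and the inner product

$$\langle f,g\rangle_\nu=\int\frac{f\cdot Bg}{\bar Z}\,d\nu .$$

*Step 1: the initial data.* Let $\Psi_j^g(x)=x\cdot g(R^jx)$. With probability tending to one, $|Z^0-\bar Z|\le\epsilon$ on the ball of radius $r/2$, and for all $f,g$ of finite norm,

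$$\Big|\frac1L\sum_j\Psi_j^g(x_j^0)\Big|\le\epsilon\|g\|_*, \tag{7}$$

$$\Big|\frac1L\sum_j\frac{Bf(z_j^0)}{\bar Z(z_j^0)}\cdot\nabla\Psi_j^g(x_j^0)-\langle f,\mathcal Ng\rangle_\nu\Big|\le\epsilon\|f\|_*\|g\|_* . \tag{8}$$

To prove this, put $z=R^jx$. Then $\Psi_j^g=\operatorname{Re}\sum_ae^{\mathrm ij\theta_a}\bar z_ag_a(z)$, and

$$(\nabla\Psi_j^g)_a=g_a+\sum_{c=1}^n\Big(e^{\mathrm ij(\theta_c-\theta_a)}\bar z_c\,\partial_{\bar z_a}g_c+e^{-\mathrm ij(\theta_c+\theta_a)}z_c\,\partial_{\bar z_a}\bar g_c\Big).$$

The $\theta_a$ are distinct and lie in $(0,1]$. So the terms that do not oscillate in $j$ sum to $(\mathcal Ng)_a$, and each oscillating factor has average $O(1/L)$.

Now take $f$ and $g$ to be monomials of norm one and degrees $d$ and $d'$, with real or imaginary coefficient. The summands in (8) are independent and bounded by $C(1+d')2^{-d-d'}$. The expected error is therefore at most $CL^{-1/2}(1+d')2^{-d-d'}$. These bounds are summable over all monomials, so Markov's inequality gives (8). The same argument gives (7), and gives the bound on $Z^0$ after expanding the exponential.

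We work on this event from now on.

*Step 2: an energy.* Expanding the exponential gives $u_{a\alpha\beta}=\kappa_{\alpha\beta}m_{a\alpha\beta}$, where

$$\kappa_{\alpha\beta}=\frac{2^{-|\alpha|-|\beta|}}{\alpha!\,\beta!},\qquad m_{a\alpha\beta}=\frac1L\sum_jx_{j,a}\bar z_j^\alpha z_j^\beta .$$

Define

$$H=\sum_{a,\alpha,\beta}\frac{\kappa_{\alpha\beta}}{1+\beta_a}|m_{a\alpha\beta}|^2\ge0 .$$

With $g=\mathcal N^{-1}u$ at the current time,

$$H=\frac1L\sum_j\Psi_j^g(x_j),\qquad \dot H=\frac2L\sum_j\dot x_j\cdot\nabla\Psi_j^g(x_j). \tag{9}$$

Applying (7) to monomials gives $|m^0_{a\alpha\beta}|\le\epsilon r^{|\alpha|+|\beta|}$, so $H(0)\le C\epsilon^2$.

*Step 3: comparing the norms.* A polynomial of degree at most $d\ge1$ satisfies $\|g\|_*\le C^d\|g\|_\nu$. To see this, expand it in products of Legendre polynomials on a cube inside the support of $\nu$. There are at most $(d+1)^D$ products, and each normalized product has $\|\cdot\|_*$ at most $C^d$.

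While the tokens stay in the ball of radius $r/2$, the part of $u$ of degree greater than $d$ has $\|\cdot\|_*$ at most $C^d/d!$. Hence

$$\|u\|_*\le C_1^d\|u\|_\nu+C_1^d/d!\,.$$

Take $d=\lfloor c_1\log L\rfloor$, with $c_1>0$ so small that $C_1^d\le\Lambda$. Then, for some $c_2>0$ and all large $L$,

$$\|u\|_*\le\Lambda\|u\|_\nu+\tau,\qquad \tau:=L^{-c_2\log\log L}. \tag{10}$$

*Step 4: the bootstrap.* Put

$$s(t)=\int_0^t\|u\|_*\,dt',\qquad f_t=\int_0^tu\,dt' .$$

Consider the maximal interval starting at zero on which $s(t)\le\delta$ and $1+t\le\epsilon/\tau$. Since $Z$ is bounded below on bounded configurations, (6) shows that every token moves by $O(\delta)$ on this interval. In particular, the tokens stay in the ball of radius $r/2$. Therefore

$$\dot x_j=-\frac{Bu(z_j^0)}{\bar Z(z_j^0)}+O(\delta\|u\|_*),\qquad x_j-x_j^0=-\frac{Bf_t(z_j^0)}{\bar Z(z_j^0)}+O(\delta^2).$$

Insert the first formula into the expression for $\dot H$ in (9). Using (8), $\mathcal Ng=u$ and (10), we obtain for large $L$

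$$\dot H=-2\|u\|_\nu^2+O(\delta\|u\|_*^2)\le-\frac{\|u\|_*^2}{2\Lambda^2}+2\tau^2 .$$

Next, Taylor-expand the expression for $H$ in (9) around the initial tokens. The second formula, together with (7), (8) and $\delta^2\le\epsilon$, gives

$$H\le-\langle f_t,u\rangle_\nu+C\epsilon\|u\|_* .$$

Since $\langle f_t,u\rangle_\nu=\frac12\frac d{dt}\|f_t\|_\nu^2$, the two estimates combine to give

$$
\begin{aligned}
\frac d{dt}\Big((1+t)H+\frac12\|f_t\|_\nu^2\Big)
&\le-\frac{1+t}{2\Lambda^2}\|u\|_*^2+C\epsilon\|u\|_*+2(1+t)\tau^2\\
&\le-\frac{1+t}{4\Lambda^2}\|u\|_*^2+\frac{C\Lambda^2\epsilon^2}{1+t}.
\end{aligned}
$$

Integrating, and using $H\ge0$ and $H(0)\le C\epsilon^2$,

$$\int_0^t(1+t')\|u\|_*^2\,dt'\le C\Lambda^4\epsilon^2\big(1+\log(1+t)\big).$$

By the Cauchy–Schwarz inequality,

$$s(t)\le C\Lambda^2\epsilon\big(1+\log(1+t)\big)\le L^{-0.43+o(1)}<\delta .$$

The interval therefore extends to $t=\epsilon/\tau-1$, which exceeds $L^{(c_2/2)\log\log L}$ for large $L$. Throughout it, the displacement is $O(\delta)$. This is at most $L^{-1/3}$ for large $L$, also in the original coordinates. ∎

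**Remark D.1 (The same inputs without encoding).** If $R$ is replaced by $I$, equation (6) becomes $\dot x_l=-B\nabla\log Z(x_l)$. Let $\bar x$ and $\Sigma$ be the empirical mean and covariance, and put $\mathcal G=\frac1L\sum_lx_l^\top B^{-1}x_l$. Since $\log Z$ is convex and

$$x\cdot\nabla\log Z(x)=x\cdot\bar x+\int_0^1x^\top\nabla^2\log Z(sx)\,x\,ds,$$

the quantity $\mathcal G$ is non-increasing. Distances between tokens in the norm defined by $B^{-1}$ are also non-increasing [1, Theorem 3.1].

The tokens thus stay in a ball independent of $L$. On that ball the attention weights are bounded below by $c/L$, so $\nabla^2\log Z\succeq c\Sigma$. Hence

$$\dot{\mathcal G}\le-2\|\bar x\|^2-2c\operatorname{tr}\Sigma^2\le-c'\mathcal G^2,$$

and $\mathcal G(t)\le C/(1+t)$ uniformly in $L$.
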